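# What a Low-Rank Correction Is Worth: Sharp Limits for Q + LR Compression of Square Matrices at Sublinear Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression methods such as CALDERA replace a weight matrix $W$ by $Q+LR$, where $Q$ has low precision and $LR$ has rank $k$. This work determines how much the second term can contribute. The setting is the worst case over $n\times n$ matrices of bounded Frobenius norm and calibration data of bounded spectral norm. The rank satisfies $1\le k=o(n)$, and $Q$ comes from an arbitrary codebook with a fixed rate of $B\ge1$ bits per entry. The optimal normalized squared error is shown to be
$$4^{-B-(v(B)+o(1))\,2k/n},\qquad v(B)=B+\frac{1+1/\theta_*+\ln\theta_*}{\ln 4},\qquad \theta_*=1+\sqrt{2-2\cdot4^{-B}}.$$
Each of the $2nk$ real entries of $L$ and $R$ is therefore worth between $B+1.62$ and $B+1.66$ bits. The lower bound holds for every algorithm and for factors of any magnitude and precision. The matching construction uses a random codebook and is not computationally efficient. With a 2-bit backbone, real factors are worth about $3.65$ bits per entry, and vector-quantized 4-bit factors are already worth at least $3.41$.

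## 1 Introduction

A common way to shrink a large language model is to store each weight matrix as a coarsely quantized backbone $Q$ plus a low-rank term $LR$. CALDERA, due to Saha, Sagan, Srivastava, Goldsmith and Pilanci [1], quantizes all three matrices. Its user must decide how to divide a memory budget between the backbone and the factors.

The analysis in [1] gives an upper bound to guide this choice. The rank enters that bound through a factor $(1-k/n)(1-k/2n)\approx1-1.5\,k/n$, whatever the precision of the backbone. Since $k/n$ is small in practice, deciding how far this factor can be improved requires upper and lower bounds that agree to relative order $o(k/n)$. Bounds that match only up to a constant factor, or up to a constant number of bits per weight, cannot detect the low-rank term at all.

This work proves bounds of the required accuracy for square matrices, $k=o(n)$ and $B\ge 1$, in the minimax model of §2. For a 2-bit backbone, the optimal factor is approximately $1-10.11\,k/n$. The answer can be read as an exchange rate: a real entry of $L$ or $R$ is as useful as about $B+1.65$ bits spent on the backbone. In this model, storing the factors at any higher precision is worse than giving the same memory to $Q$.

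### 1.1 Significance and Related Works

**Lower bounds for $Q+LR$**: The closest results concern scaled integer backbones, with $W$ in a Frobenius ball. Zhang and Saab [2] proved a lower bound for corrections of bounded norm. Saab, Zhang and Zhang [3] removed the norm constraint. For square matrices and isotropic data, their bound has effective bit-width $B/((1-k/n)^2-n^{-2})$, which corresponds to the term $B$ in $v(B)$. Both arguments lose a prefactor by doubling the radius of a cover, so they do not determine the term of order $k/n$. They do cover rectangular matrices, large ranks and individual calibration spectra, which are not treated here. In the present regime, Thm. 4.1 applies to their classes and to every other codebook of the same rate, and its constant is optimal among codebooks.

**Rate-distortion limits**: Without a correction, the optimal error is $4^{-B}$ by classical sphere covering [4]. Calibration-aware versions are studied in [5, 6], and [6] also uses Gaussian random codebooks. These limits do not allow a real-valued low-rank term.

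**Precision of the factors**: Experiments in [1] and [7] favor many coarse rank-one terms over a few precise ones. Thm. 4.2 quantifies this effect in the minimax model.

**Random matrix tools**: The proof borrows the outlier formula for spiked matrices [8, 9], the Gaussian method for spherical integrals [10], and the idea of using such integrals to obtain large deviation bounds [11]. Spherical integrals of sublinear rank are studied in [12]. The versions needed here are proved below. The main new step is a volume bound that is uniform over all codewords, including those with arbitrarily large singular values.

## 2 Problem Formulation

Let $\mathbb B=\{W\in\mathbb R^{n\times n}:\|W\|_F^2\le n\}$. A backbone codebook of rate $B$ is any set $\mathcal Q\subset\mathbb R^{n\times n}$ with $|\mathcal Q|\le2^{Bn^2}$. The minimax value of the objective of [1] is
$$\mathcal E(n,k,B)=\inf_{\mathcal Q}\ \sup_{W\in\mathbb B,\ \|X\|\le1}\ \min_{Q\in\mathcal Q,\ L,\,R}\ \frac1n\big\|(Q+LR-W)X^\top\big\|_F^2 ,\tag{1}$$
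where $L\in\mathbb R^{n\times k}$ and $R\in\mathbb R^{k\times n}$ are unconstrained. The quantity $\mathcal E(n,k,B,b)$ is defined in the same way, except that $L$ and $R$ come from two further codebooks, each of size at most $2^{bnk}$ and chosen together with $\mathcal Q$.

The calibration matrix $X$ is constrained only in spectral norm, just as the explicit error term in [1] depends only on the largest eigenvalue of the Hessian. The worst case is $X=I$. For real factors, the error of a codeword $Q$ is then $\tau_k(W-Q)/n$, where
$$\tau_k(Z)=\sum_{i>k}\sigma_i(Z)^2 .$$

If each of the $2nk$ factor entries were replaced by $v$ extra backbone bits, the error would be $4^{-B-2kv/n}$, up to a factor $1+o(k/n)$ [4]. The **worth** of a factor entry is accordingly defined as the number $v$ for which $\mathcal E=4^{-B-2kv/n}$. Throughout, $D=4^{-B}$ and logarithms are natural.

## 3 Proposed Construction: Backbones with a Planted Low-Rank Error

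Suppose $Q$ is chosen first and leaves a residual that resembles Gaussian noise of variance $D/n$. Its top singular values are then near $2\sqrt D$. Removing $k$ of them saves a fraction $4k/n$ of the error, which is a worth of only $1.44$ bits.

A better encoder searches for a codeword that is badly wrong in $k$ directions and unusually accurate in the others. The construction has three steps.

**Codebook**: Draw independent matrices with i.i.d. $N(0,(1-D)/n)$ entries. Add codewords conditioned to have atypical spectra, which handle matrices $W$ whose own spectra are atypical.

**Backbone**: Choose the codeword $Q$ that minimizes $\tau_k(W-Q)$.

**Factors**: Take the rank-$k$ truncated SVD of $W-Q$.

The analysis counts codewords whose residual has $k$ singular values near $\sigma=\theta+D/\theta$, for a parameter $\theta\ge1$. Allowing such residuals shrinks the required codebook by a factor of at least $e^{nk(g(\theta)-o(1))}$, where
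$$g(\theta)=\frac32+\log\frac\theta D+\frac D{2\theta^2}-\frac{(\sigma-2)^2}{2(1-D)}.\tag{2}$$
The optimal parameter is $\theta_*$, for which $\sigma=2+(1-D)/\theta_*$. A typical $W\in\mathbb B$ has spectral norm near $2$, so this correction is larger in spectral norm than the matrix being compressed.

## 4 Approximation Error Analysis

**Theorem 4.1 (Optimal error of $Q+LR$).** *Fix $B\ge1$, and let $n\to\infty$ with $1\le k=o(n)$. Put*
$$\theta_*=1+\sqrt{2-2D},\qquad c=\log\frac1D+1+\frac1{\theta_*}+\log\theta_* .$$
*Then*
$$\mathcal E(n,k,B)=D\Big(1-(2c+o(1))\frac kn\Big).$$
*Moreover, fix $w>c$ and any codebooks of size $2^{Bn^2+o(nk)}$. Then all but a vanishing volume fraction of $W\in\mathbb B$ satisfy*
$$\min_{Q\in\mathcal Q}\tau_k(W-Q)>D(n-2wk).$$
*The same lower bound holds for the backbones $\Delta Q_0$, with $\Delta\in\mathbb R$ free and $Q_0\in\{-J,\dots,J\}^{n\times n}$, where $2J+1=2^B$.*

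The worth of a real factor entry thus tends to $v(B)=c/\log4$. As $B$ grows, $v(B)-B$ increases to
$$\frac{\sqrt2+\log(1+\sqrt2)}{\log4}=1.6559\ldots$$

**Theorem 4.2 (Quantized factors).** *Fix $B\ge1$, $b>0$ and $\theta\ge1$, and let $1\le k=o(n)$. Put $\delta=4^{-b}$ and $\sigma=\theta+D/\theta$. The worth $v$ defined by $\mathcal E(n,k,B,b)$ satisfies*
$$\frac1{\log4}\Big(g(\theta)-\frac{\sigma^2(2\delta-\delta^2)}{2D}\Big)-o(1)\ \le\ v\ \le\ \min\{b,v(B)\}+o(1).$$

These bounds have two consequences for the allocation of memory.

(i) If $b>v(B)$, the factors are asymptotically a worse use of memory than the backbone.

(ii) Taking $\theta=\theta_*$ shows that $b$-bit factors come within $O(4^{B-b})$ of the worth of real ones. A few bits beyond the backbone's precision therefore suffice.

### 4.1 Analysis Outline

The construction is analyzed in App. B. The probability that a Gaussian codeword leaves a residual of the desired shape is computed in block singular value coordinates. The singular subspaces are tilted toward the top of the spectrum of $W$.

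The lower bound, proved in App. C, limits the volume of typical matrices that one codeword can serve. It has three steps.

1. The kernel $\exp(-n\tau_k/2D)$ is bounded by the Gaussian convolution of an explicit measure on rank-$k$ matrices $Y$. It remains to bound the measure of those $Y$ for which $M+Y$ has a typical spectrum, uniformly in $M$.
2. Up to rotations and a small error in spectral norm, any relevant $M$ equals a Gaussian matrix minus a rank-$k$ matrix $T$.
3. A large $T$ could help, because $Y$ can cancel it while moving in a set of large volume. A deterministic matrix inequality, Lemma C.3, shows that it never increases the exponent.

## 5 Numerical Evaluation

The following values are computed from the formulas above. The first table gives the worth of real factors and the coefficient of $k/n$.

| $B$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $v(B)$ | 2.622 | 3.648 | 4.654 | 5.655 |
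| $2c$ | 7.27 | 10.11 | 12.90 | 15.68 |

The second evaluates Thm. 4.2 for the 2-bit backbone rate used in [1].

| $b$ | 3 | 4 | 6 |
|---|---|---|---|
| $\theta$ used | 1.70 | 2.15 | 2.35 |
| Lower bound on worth | 2.90 | 3.41 | 3.63 |
| Upper bound on worth | 3 | 3.65 | 3.65 |

Four-bit factors retain over 93% of the worth of real ones. At equal memory, rank $4k$ at 4 bits gives at least $3.7$ times the first-order error reduction of rank $k$ at 16 bits. The perplexities reported in [1] rank these two configurations in the same order.

## 6 Conclusions

The minimax error of $Q+LR$ was determined through order $k/n$ for square matrices, sublinear rank and backbone rates of at least one bit. The optimal coefficient of $k/n$ grows linearly with the backbone's precision. It is attained by choosing $Q$ with a large error of rank $k$, and no codebook or increase in factor precision improves it.

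## A Notations

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A matrix written $o(1)$ is small in spectral norm. A *frame* is a matrix with orthonormal columns, of size $n\times k$ unless stated otherwise.

The matrix $G$ has i.i.d. $N(0,1/n)$ entries, and $\gamma_t$ is the density of an array of i.i.d. $N(0,t/n)$ entries. For a square matrix $A$, $\nu_A$ is the empirical law of the numbers $\pm\sigma_i(A)$. The semicircle law of variance $t$ is $\mathrm{sc}_t$, the dilation of a law $\nu$ by $a$ is $a\cdot\nu$, and $d_K$ is the Kolmogorov distance.

For fixed real $w$, put
$$r=D(n-2wk),\qquad \Lambda=(2\pi e/n)^{k(2n-k)/2}.$$
Constants may depend on fixed parameters. The terms $k^2\log(n/k)$ and $k\log^2n$ are $o(nk)$. The standard facts (F1)–(F6) are stated in App. D.

## B Derivations for the Construction

### B.1 Tilted singular subspaces

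**Lemma B.1.** *Let $\|W\|_F^2=n$, $\nu_W\to\mathrm{sc}_1$ and $\theta\ge1$. For independent Haar frames $U,V$ with orthogonal complements $U_\perp,V_\perp$, put $W'=U_\perp^\top WV_\perp$. With probability at least*
$$\exp\Big(nk\Big[\log\frac{1-D}\theta-\frac12-\frac{D^2}{2\theta^2}-o(1)\Big]\Big),$$
*both of the following hold:*
$$\operatorname{tr}U^\top WV\ge k\Big(2-\frac{1-D}\theta-o(1)\Big),\qquad n-\|W'\|_F^2\le k\Big(4-\frac{1-D^2}{\theta^2}+o(1)\Big).$$

*Proof.* Take $W=\operatorname{diag}(w_j)$ with $w_j\ge0$. The second moments of $\nu_W$ equal that of $\mathrm{sc}_1$. Hence integrals of continuous functions of quadratic growth converge, and $\|W\|^2=o(n)$.

Let $f$ be continuous, bounded and bounded away from zero, with $\omega:=1-\int f\,d\mathrm{sc}_1\ge0$. Let $m_1,m_2$ be the first two moments of $f\,\mathrm{sc}_1+\omega\delta_2$. Choose distinct indices $j_1,\dots,j_k$ with $\max_i|w_{j_i}-2|\to0$.

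Define $n\times k$ Gaussian matrices $\tilde U,\tilde V$ by making the variables $(\tilde U_{ji}\pm\tilde V_{ji})/\sqrt2$ independent, with variances $f(\pm w_j)/n$. Both matrices have mean $\sqrt\omega$ at the positions $(j_i,i)$ and mean zero elsewhere. The relative entropy of this law with respect to $\gamma_1$ is
$$nk\Big(\omega+\int(f-1-\log f)\,d\nu_W\Big)=-nk\int\log f\,d\mathrm{sc}_1+o(nk).$$

By (F4), both Gram matrices are $I+o(1)$ with probability tending to one. By Chebyshev's inequality and $\|W\|^2=o(n)$, also with probability tending to one,
$$\operatorname{tr}\tilde U^\top W\tilde V=k(m_1+o(1)),\qquad \|W\tilde U\|_F^2+\|W\tilde V\|_F^2=k(2m_2+o(1)).$$
These estimates pass to the polar factors $U,V$, which are independent Haar frames under $\gamma_1$.

For any event $E$ and laws $P,P'$, one has $\log P(E)\ge-(\mathrm{KL}(P'\|P)+\log2)/P'(E)$. The estimates therefore have Haar probability at least $\exp(nk\int\log f\,d\mathrm{sc}_1-o(nk))$. They imply
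$$n-\|W'\|_F^2=\|WU\|_F^2+\|WV\|_F^2-\|U^\top WV\|_F^2\le k(2m_2-m_1^2+o(1)).$$

Now take, on $[-2,2)$,
$$f(y)=\frac{1-D}{D(2-y)(z-y)},\qquad z=\frac\theta D+\frac D\theta .$$
Partial fractions and (F1) give, with all integrals against $\mathrm{sc}_1$,
$$\int f=\frac{1-D}{\theta-D}\le1,\qquad \int(2-y)f=\frac{1-D}\theta,\qquad \int(2-y)^2f=\frac{(1-D)(2\theta-D)}{\theta^2},$$
$$\int\log f=\log\frac{1-D}\theta-\frac12-\frac{D^2}{2\theta^2}.$$
Thus $m_1=2-(1-D)/\theta$ and $2m_2-m_1^2=4-(1-D^2)/\theta^2$. Apply the preceding argument to $\min(f,K)$, extended by constants outside $[-2,2]$, and let $K\to\infty$ slowly. ∎

### B.2 The remaining block

**Lemma B.2.** *Let $W'$ be $p\times p$, with $p\in\{n,n-k\}$, $\|W'\|_F^2=n-O(k)$ and $\nu_{W'}\to\nu$. There is a set $\mathcal N\subset\{N:\|N\|_F^2\le r\}$ on which, uniformly,*
$$\nu_N\to(D\cdot\nu)\boxplus\mathrm{sc}_{D(1-D)},\qquad \nu_{W'-N}\to((1-D)\cdot\nu)\boxplus\mathrm{sc}_{D(1-D)},$$
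*and which satisfies*
$$\int_{\mathcal N}\gamma_{1-D}(W'-N)\,dN\ge D^{p^2/2}\exp\Big(\frac n2\big(n-\|W'\|_F^2\big)-wnk-o(nk)\Big).$$

*Proof.* Use the identity
$$\gamma_{1-D}(W'-N)=\frac{\gamma_1(W')}{\gamma_D(N)}\,\gamma_{D(1-D)}(N-DW').$$
On the shell $r-1/n\le\|N\|_F^2\le r$, the ratio has the claimed size. It remains to give the shell and the spectral conditions probability at least $e^{-o(nk)}$ under the last density.

Under that density, $N=DW'+\rho\Theta$. Here $\Theta$ is uniform on the Frobenius unit sphere and is independent of $\rho^2\sim D(1-D)\chi^2_{p^2}/n$.

With probability tending to one, $\Theta$ has two properties. First, $|\langle W',\Theta\rangle|\le n^{-1/2}\log n$. Second, by (F3), both spectral limits hold whenever $\rho^2=(1+o(1))D(1-D)n$.

For such $\Theta$, the shell contains an interval of values of $\rho^2$ of length $1/(2n)$, within $O(k+\log n)$ of its mean. The chi-square density gives this interval probability at least $\exp(-O((k+\log n)^2))$. ∎

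### B.3 Success probability of one codeword

Fix $\theta\ge1$, $\sigma=\theta+D/\theta$ and $\varepsilon>0$. Call $Q$ *good for $W$* if $W-Q=Y+N$ with $\|N\|_F^2\le r$, where either $Y=0$ or, for some frames $U,V$,
$$Y=USV^\top,\qquad\|S-\sigma I\|\le2\varepsilon,\qquad U^\top N=0,\qquad NV=0 .$$
Let $\mathcal A_j=\{Q:d_K(\nu_Q,\mathrm{sc}_{1-D})>1/j\}$, and define the codeword distribution
$$\pi=\tfrac12\gamma_{1-D}+\sum_{j\ge3}2^{1-j}\,\gamma_{1-D}(\,\cdot\mid\mathcal A_j).$$

**Lemma B.3.** *If $w<g(\theta)$ and $\varepsilon$ is small enough, there is $\eta>0$ such that, for all large $n$ and all $W$ with $\|W\|_F^2=n$,*
$$\pi(Q\text{ is good for }W)\ge D^{n^2/2}e^{\eta nk}.$$

*Proof.* Put $\eta=(g(\theta)-w)/2$. By tightness, it suffices to consider sequences with $\nu_W\to\nu$.

**Case $\nu\ne\mathrm{sc}_1$.** Apply Lemma B.2 with $W'=W$. By cancellation in (F3), the limiting law of $Q=W-N$ differs from $\mathrm{sc}_{1-D}$. These good codewords therefore lie in one fixed $\mathcal A_j$. By (F2), conditioning on $\mathcal A_j$ multiplies their probability by $e^{\Omega(n^2)}$, which is more than enough.

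**Case $\nu=\mathrm{sc}_1$.** Parametrize the residual as
$$Z=USV^\top+U_\perp NV_\perp^\top,$$
with the spans of $U,V$ ranging over two Grassmannians. Almost every $Z$ has $\binom nk=e^{o(nk)}$ representations, one for each choice of $k$ singular pairs.

To find the Jacobian, take $S,N$ diagonal and move the two subspaces by infinitesimal graph coordinates $C_1,C_2$. The off-diagonal blocks of $dZ$ are $C_1S-NC_2$ and $SC_2^\top-C_1^\top N$. The Jacobian is thus
$$\mathcal J(S,N)=\prod_{i,j}\big|\sigma_i(S)^2-\sigma_j(N)^2\big| .$$
With $\kappa$ from (F5), the probability of a good codeword is at least
$$e^{-o(nk)}\,\kappa^2\,\mathbb E_{U,V}\int_{\mathcal N}\int_{\|S-\sigma I\|\le2\varepsilon}\gamma_{1-D}(W-Z)\,\mathcal J(S,N)\,dS\,dN.\tag{3}$$
Here $(U,V)$ is restricted to the event of Lemma B.1, and $\mathcal N$ comes from Lemma B.2. Interlacing gives $\nu_{W'}\to\mathrm{sc}_1$, so $\nu_N\to\mathrm{sc}_D$ on $\mathcal N$.

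To integrate $\mathcal J$, put $S=xI+\Xi$, with $x$ uniform on $[\sigma-\varepsilon,\sigma+\varepsilon]$ and $\Xi$ uniform on the set $\mathcal K$ of (F6). Since $\Xi=o(1)$, each $\sigma_i(S)$ has derivative at least $1/2$ in $x$ almost everywhere. It therefore has density at most $1/\varepsilon$. Consequently $\mathbb E\log|\sigma_i(S)^2-y^2|\ge-C_\varepsilon$ for every $y\ge0$.

All but $o(n)$ singular values of $N$ lie below $2\sqrt D+\varepsilon<\sigma-2\varepsilon$. Jensen's inequality, (F1) and (F6) now give
$$\kappa^2\int_{\|S-\sigma I\|\le2\varepsilon}\mathcal J\,dS\ge\Lambda\exp\Big(nk\Big[2\log\theta+\frac D{\theta^2}-O(\varepsilon)-o(1)\Big]\Big).$$

Write $\chi=n-\|W'\|_F^2=O(k)$. The three blocks of $W-Z$ other than $W'-N$ contribute the density
$$\Big(\frac n{2\pi(1-D)}\Big)^{k(2n-k)/2}\exp\Big(-\frac{n\,[\chi-2\sigma\operatorname{tr}U^\top WV+k\sigma^2+O(\varepsilon k)]}{2(1-D)}\Big).$$
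After multiplying by the bound of Lemma B.2, the coefficient of $\chi$ in the exponent is $-nD/(2(1-D))<0$. Both inequalities of Lemma B.1 can therefore be substituted. It follows that (3) is at least $D^{n^2/2}\exp(nk[\Phi-w-O(\varepsilon)-o(1)])$, where
$$\begin{aligned}\Phi={}&1-\log\big(D(1-D)\big)+2\log\theta+\frac D{\theta^2}+\log\frac{1-D}\theta-\frac12-\frac{D^2}{2\theta^2}\\&+\frac1{1-D}\Big[\sigma\Big(2-\frac{1-D}\theta\Big)-\frac{\sigma^2}2-\frac D2\Big(4-\frac{1-D^2}{\theta^2}\Big)\Big].\end{aligned}$$
Using $\sigma/\theta=1+D/\theta^2$ gives $\Phi=g(\theta)$. ∎

### B.4 Achievability in Thms. 4.1 and 4.2

Take an $n^{-2}$-net of the sphere $\|W\|_F^2=n$, of size $e^{O(n^2\log n)}$. Draw $\lceil D^{-n^2/2}e^{-\eta nk/2}\rceil$ codewords from $\pi$. A given net point has no good codeword with probability at most $\exp(-e^{\eta nk/2})$. Hence some codebook serves the whole net.

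Include the multiples of each codeword by $j/n^2$, for $0\le j\le n^2$. The size stays below $2^{Bn^2}$, and every $W\in\mathbb B$ has squared error at most $r+o(1)$. The relation
$$\theta_*^2-2\theta_*=1-2D\tag{4}$$
gives $g(\theta_*)=c$. Letting $w\uparrow c$ proves the upper bound on $\mathcal E$ in Thm. 4.1.

For Thm. 4.2, choose $\rho>0$ with $1-(\rho+\varepsilon)^2>\delta$. By (F5), a Haar frame $\hat U$ satisfies $\|U^\top\hat U-\rho I\|\le\varepsilon$ with probability at least
$$\varepsilon^{k^2}\big(1-(\rho+\varepsilon)^2\big)^{nk/2}\ge2^{-bnk}e^{\Omega(nk)}.$$
The same holds for $\hat V$ and $V$. Requiring also $\langle N,\hat U\hat V^\top\rangle\ge0$ at most halves the probability. Indeed, the reflection $\hat V\mapsto(2VV^\top-I)\hat V$ preserves $V^\top\hat V$ and reverses that sign.

The same union bound now gives two lists of $\lfloor 2^{bnk}/(n^2+1)\rfloor$ frames that serve every net point. Take $L=\sigma\rho^2\hat U$ and $R=\hat V^\top$, and include the multiples of $L$ by $j/n^2$ as before. The multiple $0$ handles $Y=0$. Otherwise,
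$$\|Y+N-LR\|_F^2\le\|N\|_F^2+\|Y-LR\|_F^2\le r+k\sigma^2(1-\rho^4)+O(\varepsilon k).$$
Letting $\varepsilon\to0$, $\rho^2\to1-\delta$ and $w\uparrow g(\theta)$ proves the lower bound on the worth. ∎

## C Derivations for the Lower Bound

Define the quantiles $\bar\sigma_i\in[0,2]$ by $\mathrm{sc}_1(|y|\ge\bar\sigma_i)=i/n$. For a sequence $\varepsilon_n\to0$, the *typical set* is
$$\mathcal T=\{W:\max_i|\sigma_i(W)-\bar\sigma_i|\le\varepsilon_n\}.$$
A uniform point of $\mathbb B$ is a $(1+o(1))$ multiple of $G$. By (F2), $\varepsilon_n$ can be chosen so that $\mathcal T$ contains all but a vanishing fraction of $\mathbb B$.

### C.1 A measure on rank-$k$ matrices

Put
$$a_*=1/\theta_*,\qquad s_*=\theta_*+2D/\theta_*=2+a_*,\qquad c_0=a_*+\log\theta_*\ge1,$$
and let $\varphi(x)=\frac12-\frac12(x-2)^2$. Since $\varphi(1)=0$, $\varphi$ increases on $[0,1]$, and $2-x\le1/x$,
$$\varphi(x)\le\log\max(1,x)\qquad(x\ge0).\tag{5}$$

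**Lemma C.1.** *For $D\le1/4$, there is an increasing, strictly concave $C^1$ function $h$ on $(0,\infty)$, with $h(0^+)=-\infty$, such that:*

(a) *$h(\theta+2D/\theta)\ge\log\theta+D/\theta^2$ for $\theta\ge\sqrt D$. For $\theta\ge\theta_*$, equality holds and $h'(\theta+2D/\theta)=1/\theta$.*

(b) *$h(s)+\varphi(s)\le c_0$, with equality at $s_*$.*

(c) *$h(s)\le\log\max(s,3)$, and $h(s)-\log s$ is bounded on $[1/2,\infty)$.*

*Proof.* For $s\ge s_*$, define $h$ by the equality in (a). Differentiation gives the stated derivative. For $s<s_*$, put
$$h(s)=h(s_*)+a_*(s-s_*)-\eta\big(s/s_*-1-\log(s/s_*)\big),$$
with $\eta>0$ small.

For $\theta\in[\sqrt D,\theta_*]$, the point $s=\theta+2D/\theta$ is at most $s_*$. At this point, the tangent line at $s_*$ exceeds $\log\theta+D/\theta^2$ by $\psi(\theta_*)-\psi(\theta)$, where
$$\psi(\theta)=\log\theta+\frac D{\theta^2}-a_*\Big(\theta+\frac{2D}\theta\Big),\qquad \psi'(\theta)=\Big(\frac1\theta-a_*\Big)\Big(1-\frac{2D}{\theta^2}\Big).$$
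This gap is positive on $[\sqrt{2D},\theta_*)$ and vanishes to exactly second order at $\theta_*$. On $[\sqrt D,\sqrt{2D}]$ it is smallest at $\sqrt D$, where it equals
$$-\log x-2+3x-x^2,\qquad x=a_*\sqrt D\le1/4 .$$
This expression decreases on $(0,1/4]$ and exceeds $0.07$ at $1/4$. Hence (a) holds for small $\eta$.

The concave function $h+\varphi$ is stationary at $s_*$, where its value is $c_0$ by (4). This proves (b). Part (c) follows from $s_*<3$ and $h(s)-\log s=u-\log(1+2u)$ for $s\ge s_*$, with $u=D/\theta^2\le1$. ∎

Write a rank-$k$ matrix as $Y=USV^\top$. With $dU,dV$ denoting Haar probability measures, define
$$\mu(dY)=\kappa^2|\det S|^{n-k}\,dS\,dU\,dV,\qquad \mu_h(dY)=\exp\Big((n-k)\sum_{i\le k}h(\sigma_i(Y))\Big)\mu(dY).$$
Both measures are invariant under left and right rotations. In block coordinates,
$$Y=\begin{pmatrix}A&Y_{12}\\Y_{21}&Y_{21}A^{-1}Y_{12}\end{pmatrix},\qquad\mu(dY)=|\det A|^{-(n-k)}\,dA\,dY_{12}\,dY_{21}.\tag{6}$$
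To verify (6), let $C_1,C_2$ be the graph coordinates of the two subspaces, so that $S=(I+C_1^\top C_1)^{1/2}A(I+C_2^\top C_2)^{1/2}$. By (F5), $\mu=|\det A|^{n-k}dA\,dC_1\,dC_2$. Then substitute $Y_{21}=C_1A$ and $Y_{12}=AC_2^\top$.

**Lemma C.2 (Gaussian representation).** *For every $Z$ with $\tau_k(Z)\le n$,*
$$\int\gamma_D(Z-Y)\,\mu_h(dY)\ge\Big(\frac n{2\pi D}\Big)^{(n-k)^2/2}\exp\Big(-\frac{n\tau_k(Z)}{2D}-Cnk\Big).$$
*If $d_K(\nu_Z,\mathrm{sc}_D)\le\delta_n\to0$, then $Cnk$ can be replaced by $o(nk)$, uniformly in $Z$.*

*Proof.* By invariance, take $Z=\operatorname{diag}(\Sigma,N)$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ holds the largest singular values and $N=\operatorname{diag}(z_j)$ holds the rest. In the coordinates (6), use Jensen's inequality in the form
$$\log\int e^F\ge\mathbb E_PF+\text{(differential entropy of }P),$$
where $P$ is any trial density.

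For the sharp bound, fix $\varepsilon>0$ and define $y_i$, $\theta_i>\sqrt D$ and $\rho_{ij}$ by
$$y_i=\max(\sigma_i,2\sqrt D+\varepsilon)=\theta_i+\frac D{\theta_i},\qquad \rho_{ij}=\frac{\min(z_j,2\sqrt D)}{y_i}.$$
Let $A$ be uniform on $\operatorname{diag}(y_i)+\mathcal K$. Independently, let the pairs $((Y_{12})_{ij},(Y_{21})_{ji})$ be independent centered Gaussians with covariance
$$\frac D{n(1-\rho_{ij}^2)}\begin{pmatrix}1&\rho_{ij}\\\rho_{ij}&1\end{pmatrix}.$$
The estimates below are uniform in the $y_i$, because the $\rho_{ij}$ stay away from one and $\|A^{-1}\|$ is bounded.

*Entropy.* Each pair has entropy $\log(2\pi eD/n)-\frac12\log(1-\rho_{ij}^2)$. By (F1),
$$-\frac1{2n}\sum_j\log(1-\rho_{ij}^2)=\log\frac{y_i}{\theta_i}-\frac D{2\theta_i^2}+o(1).$$
By (F6), the entropy of $A$ is $\frac{k^2}2\log(2\pi D/n)+o(nk)$.

*Weight.* By (F1) and (F4), both $Y_{12}Y_{12}^\top$ and $Y_{21}^\top Y_{21}$ equal $\operatorname{diag}(\beta_i)+o(1)$ in every $L^p$, where $\beta_i=Dy_i/\theta_i$. By polar decomposition, $Y$ is within $o(1)$ of an orthogonal sum of the blocks
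$$\begin{pmatrix}y_i&\sqrt{\beta_i}\\\sqrt{\beta_i}&\beta_i/y_i\end{pmatrix}.$$
Their nonzero singular values are $y_i+\beta_i/y_i=\theta_i+2D/\theta_i$. Also $\sigma_k(Y)\ge\sigma_k(A)\ge\sqrt D$, and $h$ is Lipschitz on $[\sqrt D,\infty)$. The expected logarithm of the density of $\mu_h$ is therefore
$$n\sum_i\big[h(\theta_i+2D/\theta_i)-\log y_i\big]+o(nk).$$

*Distance.* Since $\sigma_k\ge2\sqrt D-o(1)$, one has $\|\Sigma-A\|_F^2\le k(\varepsilon+o(1))^2$. Next, $z_j/y_i\ge\rho_{ij}$, $(A^{-1})_{ii}=1/y_i+o(1)$ and $\sum_jz_j\le n$. These give
$$\mathbb E\big[\|Y_{12}\|_F^2+\|Y_{21}\|_F^2-2\langle N,Y_{21}A^{-1}Y_{12}\rangle\big]\le\frac{2Dk(n-k)}n+o(k).$$
Finally, the Gram estimates give $\mathbb E\|Y_{21}A^{-1}Y_{12}\|_F^2=\sum_iD^2/\theta_i^2+o(k)$. Together with $\|N\|_F^2=\tau_k(Z)$, these terms account for $\mathbb E\|Z-Y\|_F^2$.

Adding the contributions, the logarithm of the integral is at least
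$$\frac{(n-k)^2}2\log\frac n{2\pi D}-\frac{n\tau_k(Z)}{2D}+n\sum_i\Big[h\Big(\theta_i+\frac{2D}{\theta_i}\Big)-\log\theta_i-\frac D{\theta_i^2}\Big]-\frac{\varepsilon^2nk}{2D}-o(nk).$$
The sum is nonnegative by Lemma C.1(a). Let $\varepsilon\to0$ slowly.

For the general bound, use instead $y_i=\max(\sigma_i,1)$ and $\rho_{ij}=0$. Then $\mathbb E\|Z-Y\|_F^2\le\tau_k(Z)+Ck$. The density of $\mu_h$ is at least $e^{-Cnk}$, by $\sigma_i(Y)\ge\sigma_i(A)$ and Lemma C.1(c). ∎

### C.2 Spikes in a codeword do not help

**Lemma C.3.** *Let $Y,T\in\mathbb R^{2k\times2k}$ have rank $k$, with nonzero singular values $s_i$ and $t_i$, where every $t_i\ge1$. Let $x_1,\dots,x_{2k}$ be the singular values of $Y-T$. Then*
$$F(Y,T):=\sum_ih(s_i)-\sum_i\log t_i+\sum_j\varphi(x_j)\le kc_0 .$$

*Proof.* **Reduction to small blocks.** With $O$ ranging over orthogonal matrices,
$$\sum_j\varphi(x_j)=k-\tfrac12\min_O\|Y-T-2O\|_F^2 .$$
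Fix $T$ and maximize over $Y$ and $O$. The maximum is attained, since $h(0^+)=-\infty$ and $h$ grows only logarithmically. Take $O$ to be a polar factor of $Y-T$, and multiply all matrices on the left by $O^\top$. Then $Y-T$ is positive semidefinite, and $\Delta=Y-T-2I$ is symmetric.

Write $Y=\sum_is_iu_iv_i^\top$. Stationarity on the manifold of rank-$k$ matrices gives
$$\Delta v_i=h'(s_i)u_i,\qquad\Delta u_i=h'(s_i)v_i .$$
Thus $u_i,v_i\in\ker(\Delta^2-a^2)$, where $a=h'(s_i)>0$. As $h'$ is injective, $a$ determines $s_i$. On this eigenspace, $Y=(s/a)\Delta P$ for an orthogonal projection $P$.

By Jordan's theorem on two projections [18, Ch. VII], $P$ and $(I+\Delta/a)/2$ split the eigenspace into orthogonal invariant lines and planes, with both projections of rank one on each plane. On the remaining eigenspaces of $\Delta^2$, $Y$ vanishes and $\Delta$ can be diagonalized. Hence $Y$, $\Delta$ and $T=Y-2I-\Delta$ are simultaneously block diagonal.

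Consider a block of dimension $d\le2$, in which $Y$ has rank $p\le1$ and $T$ has rank $q$. Let $V$ be its contribution to $F$. Since $\sum p=k$ and $\sum(p+q-d)=0$, it suffices to prove
$$V\le pc_0+\tfrac32(p+q-d).\tag{7}$$

**Case $p=0$.** Here $d=1$. If $q=0$, then $V=\varphi(0)=-3/2$. If $q=1$, then $V=\varphi(t)-\log t\le0$ by (5).

**Case $p=1$, $q=0$.** Here $V=h(s)+\varphi(s)+(d-1)\varphi(0)$, and Lemma C.1(b) gives (7).

**Case $p=1$, $q=d$.** Let $t_1,x_1$ be the largest values in the block. Then $s\le t_1+x_1\le t_1(1+x_1)$. By Lemma C.1(c) and $\log(1+x)\le\log3+(x-2)/3$,
$$V\le\log\max(3,1+x_1)+\varphi(x_1)+\tfrac12\le\log3+1+\tfrac1{18}<c_0+\tfrac32 .$$

**Case $p=q=1$, $d=2$.** Here $x_{1,2}=2\pm a$ with $a=h'(s)$. Weyl's inequality gives $t\ge2-a$. If $s\le2+a$, then
$$V\le\big[h(2+a)+\varphi(2+a)\big]+\big[\varphi(2-a)-\log\max(1,2-a)\big]\le c_0 .$$

Suppose instead that $s>2+a$. The function $s-2-h'(s)$ is increasing and vanishes at $s_*$, so $s>s_*$ and $a<a_*$. By Lemma C.1(a), $s=1/a+2Da$ and $h(s)=Da^2-\log a$. Mirsky's inequality [18], applied to $Y$ and $Y-T$, gives
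$$t=\|T\|_*\ge(s-x_1)+x_2=s-2a .$$
With $u=(1-D)a^2<1/4$, it follows that $V\le1-u-\log(1-2u)$. This bound increases with $u$. Its value at $a=a_*$ is
$$h(s_*)+\varphi(s_*)+\varphi(2-a_*)-\log(2-a_*)\le c_0 .$$
This proves (7) in every case. ∎

### C.3 A bound for every center

**Lemma C.4.** *Uniformly over $M\in\mathbb R^{n\times n}$,*
$$\mu_h\{Y:M+Y\in\mathcal T\}\le\Lambda\,e^{nk(c_0+o(1))}.$$

*Proof.* **Step 1: replacing $M$ by a spiked Gaussian matrix.** Assume the set is nonempty. Interlacing gives, uniformly, $\sigma_i(M)=\bar\sigma_i+o(1)$ for $i>k$ and $\sigma_i(M)\ge2-o(1)$ for $i\le k$. Define $t_i\ge1$ by
$$t_i+1/t_i=\max(\sigma_i(M),2),$$
and put $t=\operatorname{diag}(t_i)$ and $T=\operatorname{diag}(t,0)$.

With probability tending to one, uniformly in $t$,
$$\max_i|\sigma_i(G-T)-\sigma_i(M)|=o(1).\tag{8}$$
For $i>k$, this follows from interlacing. For $i\le k$, consider the symmetric dilation of $G-T$, and separate the $2k$ coordinates on which $T$ acts. Let $H$ be the remaining diagonal block and $C$ the coupling block. They are independent and do not depend on $t$.

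Fix $\varepsilon>0$, and write $z=\theta+1/\theta\ge2+\varepsilon$ with $\theta>1$. By (F1), (F2) and (F4),
$$C(z-H)^{-1}C^\top=\theta^{-1}I+o(1).$$
Monotonicity in $z$ makes this estimate uniform in $z$. The leading $k\times k$ block of $G$ is $o(1)$. The Schur complement at level $z$ therefore has eigenvalues $\pm t_i-\theta+o(1)$.

The number of its positive eigenvalues equals the number of singular values of $G-T$ above $z$. Since $\theta+1/\theta$ is 1-Lipschitz for $\theta\ge1$ and $\sigma_k(G-T)\ge2-o(1)$, letting $\varepsilon\to0$ proves (8).

The measure in the lemma depends only on the singular values of $M$. Enlarge $\varepsilon_n$ by the error in (8), and call the resulting typical set $\mathcal T'$. With probability at least $1/2$, both (8) and $\|G\|\le3$ hold. Fubini's theorem then gives
$$\mu_h\{Y:M+Y\in\mathcal T\}\le2\int_{\|Y-T\|\le6}\Pr(G+Y-T\in\mathcal T')\,\mu_h(dY).\tag{9}$$

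**Step 2: the probability of a typical spectrum.** For $\mu$-almost every $Y$, the matrix $Y-T$ has rank $2k$. Let $x_j\in(0,6]$ be its nonzero singular values. A Gaussian shift and rotational invariance give
$$\Pr(G+Y-T\in\mathcal T')=\mathbb E\Big[\mathbf 1_{\mathcal T'}(G)\exp\Big(n\sum_j\big(x_ju_j^\top Gv_j-x_j^2/2\big)\Big)\Big],$$
where $(u_j)$ and $(v_j)$ are independent $n\times2k$ Haar frames.

Fix $G\in\mathcal T'$ and integrate the pairs one at a time, starting with the last. Each integral has the form $I(nx_j)$, where $I(\lambda)=\mathbb Ee^{\lambda u^\top Av}$ for independent uniform unit vectors $u,v$. Here $A$ is a $p\times p$ compression of $G$ with $p\ge n-2k$, so $\nu_A\to\mathrm{sc}_1$ and $\|A\|\le2+o(1)$.

The function $I$ is nondecreasing on $[0,\infty)$. For fixed $z>2$ and independent standard Gaussian vectors $\xi,\zeta$,
$$\det(I_p-A^\top A/z^2)^{-1/2}=\mathbb Ee^{\xi^\top A\zeta/z}\ge I(nx)\,\Pr(\chi_p^2\ge nxz)^2 .$$
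Uniformly for bounded $y>0$, the chi-square tail satisfies $\Pr(\chi_p^2\ge ny)^2\ge e^{-n(y-1-\log y)-o(n)}$. Using (F1) and letting $z\downarrow2$ yields
$$\tfrac1n\log I(nx)\le2x-\tfrac32-\log x+o(1).$$
The probability is thus at most $\exp(n\sum_j[\varphi(x_j)-\log x_j]+o(nk))$.

Put $\alpha=n-2k-1$. A probability is at most its own $(\alpha/n)$-th power, so
$$\Pr(G+Y-T\in\mathcal T')\le\exp\Big(\alpha\sum_j\big[\varphi(x_j)-\log x_j\big]+o(nk)\Big).\tag{10}$$

**Step 3: integration over $Y$.** Let $E$ be the frame of the first $k$ coordinate vectors. Put $\Gamma_U=E^\top(I-UU^\top)E$, and define $\Gamma_V$ likewise. From $Y-T=[U,E]\operatorname{diag}(S,-t)[V,E]^\top$,
$$\prod_jx_j=|\det S|\,\det t\,(\det\Gamma_U\det\Gamma_V)^{1/2}.$$
The condition $\|Y-T\|\le6$ implies
$$\sigma_i(Y)\le7t_i,\qquad\|S-U^\top TV\|\le6,\qquad\Gamma_U,\Gamma_V\preceq36\,t^{-2}.$$

Apply Lemma C.3 on the joint column and row spaces of $Y$ and $T$. By (10) and Lemma C.1(c), the integrand of (9) with respect to $\kappa^2\,dS\,dU\,dV$ is at most
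$$\begin{aligned}&e^{\alpha F(Y,T)+o(nk)}\Big(|\det S|\,e^{\sum_ih(\sigma_i(Y))}\Big)^{k+1}(\det\Gamma_U\det\Gamma_V)^{-\alpha/2}\\&\qquad\le e^{nk(c_0+o(1))}(\det t)^{2(k+1)}(\det\Gamma_U\det\Gamma_V)^{-\alpha/2}.\end{aligned}$$
By (F6), $\kappa^2$ times the integral over $S$ contributes $\Lambda e^{o(nk)}$. It remains to prove
$$\mathbb E\big[(\det\Gamma_U)^{-\alpha/2};\ \Gamma_U\preceq36t^{-2}\big]\le(\det t)^{-(k+1)}e^{o(nk)}.\tag{11}$$

Let $\ell=k(k+1)/2$, and let $\omega_k$ be the volume of $\{0\preceq\Gamma\preceq I\}$. By (F5), the left side of (11) is a ratio whose numerator is
$$\int_{0\prec\Gamma\prec I,\ \Gamma\preceq36t^{-2}}\det(I-\Gamma)^{-1/2}\,d\Gamma .$$
Substitute $\Gamma'=I-(I-\Gamma)^{1/2}\preceq\Gamma$. If $p_i\le1$ are the eigenvalues of $(I-\Gamma)^{1/2}$, the Jacobian is
$$\prod_{i\le j}(p_i+p_j)\le2^\ell\det(I-\Gamma)^{1/2}.$$
The numerator is therefore at most
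$$2^\ell\operatorname{vol}\{0\preceq\Gamma'\preceq36t^{-2}\}=72^\ell(\det t)^{-(k+1)}\omega_k .$$

The denominator is the normalizing constant in (F5). Restricting its integral to $\Gamma\succeq(1-k/n)I$ bounds it below by $(1-k/n)^{nk/2}(k/n)^\ell\omega_k=e^{-o(nk)}\omega_k$. This proves (11). ∎

### C.4 The converse in Thms. 4.1 and 4.2

Fix $w>c$ and a codeword $Q$. Consider the set of $Z$ with $Q+Z\in\mathcal T$ and $\tau_k(Z)\le r$. Split it according to whether $d_K(\nu_Z,\mathrm{sc}_D)\le\delta_n$.

By Lemma C.2, the first part has volume at most
$$\Big(\frac{2\pi D}n\Big)^{(n-k)^2/2}e^{nr/(2D)+o(nk)}\ \mathbb E\,\mu_h\{Y:Q+\sqrt D\,G+Y\in\mathcal T\}.$$
Lemma C.4 bounds the measure inside the expectation for every $G$.

The second part obeys the same bound with an extra factor $e^{Cnk}$. Since $Z=\sqrt D\,G+Y$ and $Y$ has rank $k$, its expectation may be restricted to the event
$$d_K(\nu_{\sqrt DG},\mathrm{sc}_D)>\delta_n-k/n .$$
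By (F2) and $k=o(n)$, this event has probability at most $e^{-Cnk}$ if $\delta_n\to0$ slowly enough.

Since $c=c_0+1+\log(1/D)$, the two parts together give, uniformly in $Q$,
$$\operatorname{vol}\{W\in\mathcal T:\tau_k(W-Q)\le r\}\le\Big(\frac{2\pi eD}n\Big)^{n^2/2}e^{nk(c-w+o(1))}.\tag{12}$$
The volume of $\mathbb B$ is $(2\pi e/n)^{n^2/2}e^{O(\log n)}$. Summing (12) over $D^{-n^2/2}e^{o(nk)}$ codewords shows that they serve a vanishing fraction of $\mathbb B$. This proves the lower bound for finite codebooks.

Now consider the backbones $\Delta Q_0$. If $\operatorname{rank}Q_0\le k$, then for $W\in\mathcal T$,
$$\tau_k(W-\Delta Q_0)\ge\tau_{2k}(W)=(1-o(1))n .$$
Otherwise, $Q_0$ has a nonzero integer minor of order $k+1$, so $\sigma_{k+1}(Q_0)\ge(Jn)^{-k}$. A squared error of at most $n$ then forces $|\Delta|\le2\sqrt n\,(Jn)^k$. Rounding $\Delta$ to a multiple of $n^{-3}$ changes that error by $o(1)$ and leaves $e^{O(k\log n)}$ possible scales. The finite case, with a slightly smaller $w$, completes the proof of Thm. 4.1.

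For Thm. 4.2, the bound $v\le v(B)+o(1)$ follows from Thm. 4.1. There are at most $2^{Bn^2+2bnk}$ reconstructions, so comparing volumes of Euclidean balls gives $\mathcal E(n,k,B,b)\ge4^{-B-2bk/n}$. That is, $v\le b$. ∎

## D Auxiliary Results

**(F1) Semicircle integrals** [13]. For $z=\theta+t/\theta$ with $\theta\ge\sqrt t$,
$$\int\frac{d\mathrm{sc}_t(y)}{z-y}=\frac1\theta,\qquad\int\log(z-y)\,d\mathrm{sc}_t(y)=\log\theta+\frac t{2\theta^2}.$$

**(F2) Gaussian spectra** [13, 16]. In probability, $\|G\|\to2$. For each $\delta>0$ there is $c_\delta>0$ such that $\Pr(d_K(\nu_G,\mathrm{sc}_1)>\delta)\le e^{-c_\delta n^2}$ for large $n$. The second statement combines the Marchenko–Pastur law with Gaussian concentration of Lipschitz spectral statistics.

**(F3) Free convolution** [14, 15]. If $\nu_{A_n}\to\nu$ weakly, then $\nu_{A_n+\sqrt tG}\to\nu\boxplus\mathrm{sc}_t$ weakly in probability. One has $\mathrm{sc}_s\boxplus\mathrm{sc}_t=\mathrm{sc}_{s+t}$. The map $\nu\mapsto\nu\boxplus\mathrm{sc}_t$ is injective.

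**(F4) Gram matrices.** Let $C$ have $O(n)$ rows, $o(n)$ columns, and independent centered Gaussian entries of variance $O(1/n)$. Let $A$ be symmetric with $\|A\|=O(1)$. Then $\|C^\top AC-\mathbb EC^\top AC\|\to0$ in every $L^p$. This follows from the Hanson–Wright inequality and a $1/4$-net of the unit sphere [16].

**(F5) Haar frames** [17]. The span of a Haar frame is almost surely the graph of an $(n-k)\times k$ matrix $C$, which has density $\kappa^{-1}\det(I+C^\top C)^{-n/2}$. Here $\kappa$ is the volume of the Grassmannian:
$$\kappa=\pi^{k(n-k)/2}\prod_{j=1}^k\frac{\Gamma(j/2)}{\Gamma((n-k+j)/2)}=\Big(\frac{2\pi e}n\Big)^{k(n-k)/2}e^{o(nk)}.$$
For $n>2k$, the top $k\times k$ block $A$ of the frame has density proportional to $\det(I-AA^\top)^{(n-2k-1)/2}$ on $\|A\|<1$. Consequently, $\Gamma=I-AA^\top$ has density proportional to $(\det\Gamma)^{(n-2k-1)/2}\det(I-\Gamma)^{-1/2}$ on $0\prec\Gamma\prec I$.

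**(F6) Volumes of $k\times k$ blocks.** Let $\mathcal K=\{\Xi\in\mathbb R^{k\times k}:\|\Xi\|\le4\sqrt{k/n}\}$. Under $\gamma_1$, one has $\mathbb E\|\Xi\|\le2\sqrt{k/n}$, so $\mathcal K$ has probability at least $1/2$. Its volume is therefore at least $\frac12(2\pi/n)^{k^2/2}$. The larger set $\{\|\Xi\|\le6\}$ lies in a Frobenius ball of volume at most $(72\pi e/k)^{k^2/2}$. For both sets, $\kappa^2$ times the volume equals $\Lambda e^{o(nk)}$.

## E Limitations and Further Discussions

The results are asymptotic, with $B$ fixed and $k/n\to0$, and give no error term for a particular layer size. Rectangular matrices and rates $B<1$ are not covered.

The optimum is a worst case. A particular trained matrix with large outlying singular values, or a strongly anisotropic Hessian, may gain more from a low-rank term. For a prescribed scalar or lattice backbone, the lower bound on the error still holds but need not be attained.

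The construction searches an exponentially large codebook. Whether an efficient encoder can reach the worth $v(B)$ is left open, as is the exact worth of $b$-bit factors within the interval of Thm. 4.2.
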